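\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\C{{\cal C}}
\def\1{{\bf 1}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{The Price of Insensitivity in Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ classes of jobs which arrive as Poisson processes and share resources under $K$ linear capacity constraints. Performance is measured by the quadratic mean of the per-class mean delays, weighted by the arrival rates. We show that, at any stabilizable traffic, an insensitive allocation tuned to this traffic is within a factor polylogarithmic in $N+K$ of the optimum. The optimum is taken over all stationary policies that do not know the job sizes, with exponential sizes. A semidefinite program yields the allocation and estimates the optimum. For general convex capacity sets, the factor is polylogarithmic in $N$, provided the mean interarrival time of each class is added to its delay in the benchmark. Balanced fairness, in contrast, can lose a factor of order $N/\log^3N$ to another insensitive allocation in a computer cluster.
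\end{abstract}

\section{Introduction}

A resource allocation is insensitive if the stationary distribution of the number of jobs depends on the job size distributions only through their means. An operator who uses such an allocation can dimension a network or a cluster from average traffic alone. The insensitive allocations were characterized by Bonald and Prouti\`ere \cite{BP02,BP03}, who singled out balanced fairness as the one that maximizes the probability of an empty system. Bonald and Comte \cite{BC17} later related balanced fairness to a multi-server FCFS queue and derived from it a scheduler for computer clusters.

Insensitivity is a strong requirement. It forces the system state to be reversible, which excludes priorities and most feedback rules. The question addressed in this paper is how much delay it costs, compared with the best of all policies.

The difficulty is that the best policy is rarely known. It has been studied for particular topologies \cite{VN09}, and in heavy traffic under complete resource pooling \cite{S04,XSRG26} or other structural assumptions \cite{HMSY14,BJ20}. On the insensitive side, the literature gives performance bounds \cite{BP04} and relates these allocations to proportional fairness \cite{M07,W11}. The closest result is due to Shah, Walton and Zhong \cite{SWZ14}, who emulate the insensitive store-and-forward allocation and obtain the optimal heavy-traffic scaling in input-queued switches. We are not aware of an earlier policy, insensitive or not, proved to be within a polylogarithmic factor of the optimal delay for every network and every load.

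Our main contribution, Theorem \ref{theo:main}, is such a guarantee for an insensitive allocation. It holds for any $K$ linear capacity constraints and any stabilizable Poisson traffic of $N$ classes, with a factor $O(\log^{11}(N+K))$. The criterion is the quadratic mean of the per-class mean delays. The competing policy may use the whole history but not the job sizes, and it is evaluated in steady state with exponential sizes. Our allocation is tuned to the traffic through a semidefinite program, and remains stable for any other stabilizable traffic.

A cluster with an arbitrary graph of compatibilities, or a wireless network, may have exponentially many constraints. Theorem \ref{theo:convex} covers all convex capacity sets with a factor $O(\log^4(2N))$, at the cost of one additional job per class in the benchmark. This term is negligible in heavy traffic.

Two examples complete these results. The first shows that balanced fairness has no such guarantee, even in the model of \cite{BC17}. The second explains the criterion. With equal arrival rates and linear constraints, the worst-case price of insensitivity for the mean of order $p$ is $N^{|1/p-1/2|}$, up to logarithms of $N+K$. It is therefore polylogarithmic only for $p=2$.

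Several ideas come from other fields. Shaping a noise to a family of linear constraints is the basis of the geometric approach to differential privacy \cite{HT10,NTZ13}, and our program extends the factorization programs used there by a term accounting for Poisson noise. The duality argument of the appendix follows work on vector balancing \cite{DNTT18}. Lemma \ref{lem:lewis} is a variant of Lewis' choice of basis \cite{L78}.

Section \ref{sec:model} presents the model and the two theorems. The allocations are constructed in Section \ref{sec:upper}, and the lower bound for linear constraints is proved in Section \ref{sec:lower}. Section \ref{sec:ex} contains the examples and Section \ref{sec:ccl} some open questions. The lower bound for convex sets is proved in the appendix.

\section{A resource sharing model}
\label{sec:model}

There are $N$ job classes. Class-$i$ jobs arrive as an independent Poisson process of intensity $\lambda_i>0$ and have i.i.d.\ sizes. The vector $\phi$ of per-class service rates must belong to a capacity set $\C\subset\R_+^N$. This set is compact, convex, and contains every nonnegative vector dominated by one of its elements. The work of each class is measured in units of its mean job size. Class-dependent means are thus absorbed in $\C$, and all means equal $1$. We assume that the traffic is stabilizable, that is, $\lambda$ lies in the interior of $\C$.

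We write $e_i$ for the unit vectors, $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. For $f\in\R^N$ and a set of classes $T$, let
$$
\|f\|^2=\sum_i\lambda_if_i^2,\qquad \|f\|_1=\sum_i\lambda_i|f_i|,\qquad \lambda(T)=\sum_{i\in T}\lambda_i .
$$
The symbol $\lesssim$ hides absolute constants only.

\paragraph{Policies}
A policy selects $\phi(t)\in\C$ from the past, possibly at random, without knowing the residual job sizes or the future arrivals. Empty classes receive rate $0$. Policies are evaluated with exponential sizes, so that class-$i$ departures have intensity $\phi_i(t)$. Let $X(t)$ be the vector of numbers of jobs. We assume that $(X,\phi)$ is stationary with $\E|X|<\infty$. Then $\E\phi=\lambda$, and the mean delay of class $i$ is $\delta_i=\E X_i/\lambda_i$.

For any Lipschitz function $V$, stationarity gives
$$
\sum_i\lambda_i\E[V(X+e_i)-V(X)]=\sum_i\E[\phi_i(V(X)-V(X-e_i))].
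$$
If $V$ is also convex, with subgradient $\nabla V$, then $V(x)-V(x-e_i)\le\partial_iV(x)$, and so
\begin{equation}\label{eq:drift}
\sum_i\lambda_i\E[V(X+e_i)-V(X)-\partial_iV(X)]\le\E[(\phi-\lambda)\cdot\nabla V(X)].
\end{equation}

\paragraph{Balanced allocations}
A balanced allocation is defined by a positive summable function $\pi$ on $\N^N$, extended by $0$ elsewhere, such that the rates
\begin{equation}\label{eq:bal}
\phi_i(x)=\lambda_i\frac{\pi(x-e_i)}{\pi(x)}
\end{equation}
form a vector of $\C$ in each state $x$. Jobs of the same class share their rate equally. The stationary distribution is then proportional to $\pi$, whatever the job size distributions. Conversely, every insensitive allocation that depends only on $x$ and shares equally within classes is balanced \cite{BP02,BP03,Z07}.

An allocation is maximally stable if the same rates $\phi(x)$ stabilize every arrival vector in the interior of $\C$. Balanced fairness, whose measure we denote by $\pi^{\rm BF}$, has this property \cite{BP03,BMPV06}.

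\paragraph{Performance metric}
Our criterion is $\|\delta\|$. Divided by $(\sum_i\lambda_i)^{1/2}$, it is the quadratic mean of the per-class mean delays. This lies between the overall mean delay and the mean delay of the worst class.

\paragraph{Linear constraints}
Suppose that $\C$ is defined by $K$ linear constraints with nonnegative coefficients, such as the link constraints of a data network. Dividing each constraint by its spare capacity, we can write
\begin{equation}\label{eq:poly}
\C=\{r\in\R_+^N:\ a_k\cdot(r-\lambda)\le1,\ k=1,\ldots,K\},\qquad a_k\in\R_+^N .
\end{equation}
Let $a_i^*=\max_ka_{ki}>0$, $n=N+K+1$ and $\ell=\log n$. Let ${\cal J}$ be the value of the following semidefinite program, whose variables are a vector $t$ and a matrix $\Sigma\succeq0$:
\begin{equation}\label{eq:sdp}
\text{minimize }\sum_i\lambda_i(t_i^2+\Sigma_{ii})\quad\text{subject to}\quad t\ge a^*,\quad a_ka_k^T\preceq\Sigma+{\rm diag}(t_i/\lambda_i)\ \text{ for all }k.
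\end{equation}

\begin{theo}\label{theo:main}
Assume that $\C$ is given by \eqref{eq:poly}. The delays $\delta$ of any policy satisfy $\sqrt{\cal J}\lesssim\ell^9\|\delta\|$. There is a maximally stable balanced allocation whose delays $\delta'$ satisfy $\|\delta'\|\lesssim\ell^2\sqrt{\cal J}$. In particular, for any policy,
$$
\|\delta'\|\lesssim\log^{11}(N+K+1)\,\|\delta\| .
$$
\end{theo}

\paragraph{Convex constraints}
The second result does not depend on the number of constraints. Here $1/\lambda$ denotes the vector of mean interarrival times.

\begin{theo}\label{theo:convex}
For any capacity set $\C$ and any $\lambda$ in its interior, there is a maximally stable balanced allocation whose delays $\delta'$ satisfy, for any policy with delays $\delta$,
$$
\|\delta'\|\lesssim\log^4(2N)\,\|\delta+1/\lambda\| .
$$
\end{theo}

When $\lambda$ tends to a boundary point of $\C$ with positive components, the optimal $\|\delta\|$ tends to infinity and the term $1/\lambda$ becomes negligible.

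\section{Insensitive allocations}
\label{sec:upper}

Our allocations are mixtures of the Poisson distributions
$$
P_u(x)=\prod_ie^{-\lambda_iu_i}\frac{(\lambda_iu_i)^{x_i}}{x_i!},\qquad u\in\R_+^N .
$$
If $\pi=\E P_u$ for a random vector $u$, the mean delays are $\E u_i$. The identity
\begin{equation}\label{eq:poisson}
\frac{\partial}{\partial u_i}P_u(x)=\lambda_i\big(P_u(x-e_i)-P_u(x)\big)
\end{equation}
turns the capacity constraints into smoothness conditions on the distribution of $u$.

\paragraph{Maximal stability}
If $\pi$ defines a balanced allocation, so does $\min(\pi,M\pi^{\rm BF})$ for any $M>0$. Indeed, its rates in state $x$ are at most those of the measure that attains the minimum at $x$. This allocation is maximally stable, by comparison with balanced fairness. Its delays tend to those of $\pi$ as $M\to\infty$, by monotone convergence. We may therefore ignore maximal stability from now on.

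\paragraph{Linear constraints}
A \emph{certificate} is a vector $t\ge a^*$, together with a matrix $B$ whose $N$ rows satisfy $|B_i|\le t_i$, such that each constraint can be split as
\begin{equation}\label{eq:cert}
a_k=B\theta_k+d_k,\qquad|\theta_k|\le1,\qquad\sum_i\lambda_id_{ki}^2/t_i\le1 .
\end{equation}
Its cost is $\|t\|^2$. Observe that $|d_{ki}|\le2t_i$. The part $B\theta_k$ will be absorbed by Gaussian fluctuations of $u$, and the part $d_k$ by the Poisson fluctuations of $x$ given $u$.

The minimum of $|\theta|^2+\sum_i\lambda_id_i^2/t_i$ over all splittings $a=B\theta+d$ is $a^T(BB^T+{\rm diag}(t_i/\lambda_i))^{-1}a$. A feasible point of \eqref{eq:sdp} thus gives a certificate with $B=\Sigma^{1/2}$, once $t_i$ is replaced by $\max(t_i,|B_i|)$. Conversely, a certificate gives the feasible point $(2t,2BB^T)$. Hence the infimum of the costs lies between ${\cal J}/6$ and ${\cal J}$, and the next result proves the upper bound of Theorem \ref{theo:main}.

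\begin{prop}\label{prop:cert}
For any certificate $(t,B)$, there is a balanced allocation with $\delta_i\lesssim\ell^2t_i$ for all $i$.
\end{prop}

\begin{proof}
Let $\beta=64\ell$, $s=4\ell$ and $\eta=e^{-s/2}/s\le n^{-2}$. Call class $i$ small if $\lambda_i\beta t_i\le1/2$. For every other class, append the column $\sqrt{t_i/\lambda_i}\,e_i$ to $B$ and move $d_{ki}$ into $B\theta_k$. Now $d_k$ is supported on the small classes, $|\theta_k|^2\le2$ and $|B_i|^2\le(1+2\beta)t_i^2$.

Let $p_i$ be the density proportional to $e^{-|z|/(\beta t_i)}$ on $\R$. Fix a state $x$ and define, for $y\in\R$ and $v\in\R^N$,
$$
\kappa_i(y)=\int_0^\infty e^{-\lambda_iu}\frac{(\lambda_iu)^{x_i}}{x_i!}\,p_i(u-y)\,du,\qquad f_x(v)=\E\prod_i\kappa_i(v_i+\beta B_ig).
$$
These functions are positive and bounded, with bounded continuous derivatives. By \eqref{eq:poisson} and integration by parts,
\begin{equation}\label{eq:ibp}
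\lambda_i(f_{x-e_i}-f_x)\le\partial_if_x .
\end{equation}
When $x_i=0$, we set $f_{x-e_i}=0$, and the inequality holds because the boundary term is nonnegative.

\emph{One class.} Let $i$ be small. The function $q(z)=e^{-\lambda_iz}p_i(z)$ decays exponentially, and $\log q$ is $2/(\beta t_i)$-Lipschitz. Since $m(u)=\1_{u\ge0}(\lambda_iu)^{x_i}/x_i!$ is nondecreasing, the function $e^{\lambda_iy}\kappa_i(y)=\int q(u-y)m(u)\,du$ and its derivative $\int q(u-y)\,dm(u)$ are both positive mixtures of translates of $q$. Their ratio $\rho=\lambda_i+(\log\kappa_i)'$ is therefore positive, and $\log\rho$ is $\gamma_i$-Lipschitz with $\gamma_i=4/(\beta t_i)$. For any real $h'$, it follows that
$$
\int_y^{y+h'}\rho\ \ge\ \rho(y)\,\frac{1-e^{-\gamma_ih'}}{\gamma_i}.
$$
Fix a constraint $k$ and let $h_i=sd_{ki}$, so that $|\gamma_ih_i|\le1/2$. Choose $h_i'=-\log(1-\gamma_ih_i)/\gamma_i$. Then $0\le h'_i-h_i\le\gamma_ih_i^2$, and
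\begin{equation}\label{eq:one}
\log\kappa_i(y+h_i')-\log\kappa_i(y)\ge h_i(\log\kappa_i)'(y)-\lambda_i\gamma_ih_i^2 .
\end{equation}
For the other classes, let $h_i=h_i'=0$.

\emph{One constraint.} Let $z_k=sB\theta_k+h'=sa_k+h'-h$, so that $0\le z_{ki}\le2st_i$. Put $y_i=v_i+\beta B_ig$, and let $\E^*$ be the expectation under the law of $g$ reweighted by $\prod_i\kappa_i(y_i)$. Shifting $g$ by $s\theta_k/\beta$ gives
$$
\frac{f_x(v+z_k)}{f_x(v)}=\E^*\Big[\exp\Big(\frac s\beta\,\theta_k\cdot g-\frac{s^2|\theta_k|^2}{2\beta^2}\Big)\prod_i\frac{\kappa_i(y_i+h'_i)}{\kappa_i(y_i)}\Big],
$$
while Gaussian integration by parts gives
$$
\alpha:=a_k\cdot\nabla\log f_x(v)=\E^*\Big[\frac{\theta_k\cdot g}\beta+\sum_id_{ki}(\log\kappa_i)'(y_i)\Big].
$$
By Jensen's inequality, \eqref{eq:one} and \eqref{eq:cert}, the ratio is at least $\exp(s\alpha-s^2/\beta^2-4s^2/\beta)\ge e^{s\alpha-s/2}$. Since $\alpha-1\le e^{s(\alpha-1)}/s$, we obtain, for all $v$,
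\begin{equation}\label{eq:excess}
(a_k\cdot\nabla f_x-f_x)(v)\le\eta f_x(v+z_k).
\end{equation}
Let $E_k$ be exponential with mean $1$. Let $V_k=0$ with probability $1/(1+\eta)$, and $V_k=z_k+E_ka_k$ otherwise. Integration by parts shows that $\E(a_k\cdot\nabla f_x-f_x)(w+E_ka_k)=-f_x(w)$ for all $w$. Together with \eqref{eq:excess}, this yields
\begin{equation}\label{eq:fixed}
\forall v\in\R^N,\qquad\E\,(a_k\cdot\nabla f_x-f_x)(v+V_k)\le0 .
\end{equation}

\emph{All constraints.} The laws of $V_1,\ldots,V_K$ do not depend on $x$. Take these vectors independent and define $\pi(x)=\E f_x(c\ell^2t+\sum_kV_k)$, where $c$ is an absolute constant. We apply \eqref{eq:ibp}, and then \eqref{eq:fixed} conditionally on the vectors other than $V_k$. This gives
$$
\sum_ia_{ki}\lambda_i(\pi(x-e_i)-\pi(x))\le\pi(x),
$$
so the rates \eqref{eq:bal} belong to $\C$ in every state.

Finally, $\pi=\E[P_u\1_{u\ge0}]$ with $u=c\ell^2t+\beta Bg+\xi+\sum_kV_k$, where the $\xi_i$ are independent with densities $p_i$. The standard deviation of $\beta B_ig$ is $O(\ell^{3/2}t_i)$, the scale of $\xi_i$ is $64\ell t_i$, and $V_k\ge0$. For $c$ large enough, a union bound gives $\P(u\ge0)\ge1/2$. Since $K\eta\le1$, we conclude that $\delta_i\le2\E|u_i|\lesssim\ell^2t_i$.
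\end{proof}

\paragraph{Convex constraints}
For a general capacity set, it is enough to fit a Gaussian distribution around $\lambda$. Let $\hat\C=\C-\R_+^N$.

\begin{prop}\label{prop:gauss}
Let $Z$ be a centered Gaussian vector with invertible covariance $\Gamma$, such that $\P(\lambda+Z\in\hat\C)\ge7/8$. There is a balanced allocation with
$\delta_i\le(2+\sqrt{2\log2N})\sqrt{(\Gamma^{-1})_{ii}}$ for all $i$.
\end{prop}

\begin{proof}
Let $A=\Gamma^{1/2}$, $\sigma_i^2=(\Gamma^{-1})_{ii}$ and $b_i=\sigma_i\sqrt{2\log2N}$. The set ${\cal K}=\{y:\lambda+Ay\in\hat\C\}$ is a closed convex neighborhood of $0$. Let $d(y)$ be the distance to ${\cal K}$ and $H(y)=(|y|^2-d(y)^2)/2$. This function grows at least linearly, and its gradient is the projection onto ${\cal K}$. Define
$$
U(u)=H(A(u-b)),\qquad\pi(x)=\int_{\R_+^N}e^{-U(u)}P_u(x)\,du .
$$
By \eqref{eq:poisson} and integration by parts, $\lambda_i\pi(x-e_i)\le\int_{\R_+^N}(\lambda_i+\partial_iU)e^{-U}P_u(x)\,du$. Thus $\phi(x)$ is dominated by an average of the points $\lambda+\nabla U(u)\in\hat\C$, and so it belongs to $\C$.

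Up to a constant, $e^{-U}du$ is the law of $u=b+A^{-1}g$ reweighted by $w=e^{d(g)^2/2}\ge1$. Hence $\E[w\1_{u\ge0}]\ge\P(u\ge0)\ge1/2$. Since $7/8>\P(g_1\le1)$, the Gaussian isoperimetric inequality \cite{LT91} gives $\P(d(g)>r)\le\P(g_1>1+r)$. For any unit vector $\theta$, we deduce that
$$
\E[(\theta\cdot g)^+\1_{d(g)>r}]\le\E[g_1\1_{g_1>1+r}]=\frac{e^{-(1+r)^2/2}}{\sqrt{2\pi}} .
$$
Writing $w=1+\int_0^{d(g)}re^{r^2/2}dr$, we get $\E[w(\theta\cdot g)^+]\le(1+e^{-1/2})/\sqrt{2\pi}<1$. Therefore $\delta_i\le b_i+2\sigma_i$.
\end{proof}

\section{A lower bound for all policies}
\label{sec:lower}

In this section $\C$ is given by \eqref{eq:poly}. We fix a policy and let $J=\|\delta\|^2$. We show that the response of the policy to its arrivals can be used to improve any certificate whose cost is much larger than $J$.

\paragraph{Large coefficients}
The first lemma limits the range of time scales that matter.

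\begin{lemma}\label{lem:large}
We have $\|a_k\|^2\le4J$ for all $k$, and $\sum_{i:\,a_i^*>16KJ}\lambda_i(a_i^*)^2\le10\|a^*\|\sqrt J$.
\end{lemma}

\begin{proof}
Let $W(x)$ be either $a_k\cdot x$ or $\max_ka_k\cdot x$. Apply \eqref{eq:drift} to $V=\int_0^{W^+}\min(y,M)\,dy$. The right-hand side is at most $\E W(X)$. Letting $M\to\infty$, Fatou's lemma shows that the left-hand side for $V=W^2/2$ is also at most $\E W(X)$.

In the first case, this reads $\|a_k\|^2/2\le\E[a_k\cdot X]\le\|a_k\|\sqrt J$. So $\|a_k\|^2\le4J$ and $\E[a_k\cdot X]\le2J$.

In the second case, we deduce that $W(X)\le4KJ$ with probability at least $1/2$. On this event, the bracket in \eqref{eq:drift} for a class with $a_i^*>16KJ$ is at least $(a_i^*)^2/2-W^2/2-Wa_i^*\ge(a_i^*)^2/5$. All brackets are nonnegative and $\E W(X)\le\|a^*\|\sqrt J$, which gives the result.
\end{proof}

The \emph{scales} are the numbers $\tau=2^mJ$, $m\in{\mathbb Z}$, from $\tau_{\min}\in(J/(2N),J/N]$ to $\tau_{\max}\in[16KJ,32KJ)$. There are $O(\ell)$ of them. For each scale, let
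$$
\psi_\tau(y)=\min(y^2/\tau,|y|),\qquad\nu_i=2\lambda_i\min(\delta_i,\tau).
$$
Note that $\psi_\tau(y+y')\le4\psi_\tau(y)+4\psi_\tau(y')$. For a matrix $G$ with rows $G_i$, we write $vG=\sum_iv_iG_i$.

\paragraph{Response to the arrivals}
Over a period $\tau$, any fluctuation of the incoming work is either stored in the queues or removed by a change of the service rates. The next lemma is the linear part of this conservation law.

\begin{lemma}\label{lem:response}
For each scale $\tau$, there are a set $T^0$ with $\tau^2\lambda(T^0)\le J$ and $N\times N$ matrices $G,S$ with
$$
\|G_i\|\lesssim\nu_i\sqrt{\ell/\tau},\qquad\|S_i\|_1\lesssim\nu_i\ell/\tau,
$$
such that each vector $h_k=a_k-a_k(G+S)$ satisfies $h_{kj}\le3\tau$ for $j\notin T^0$ and $\sum_{j\notin T^0}\lambda_j\psi_\tau(h_{kj})\lesssim\ell$.
\end{lemma}

\begin{proof}
Let $\omega_j$ be the number of class-$j$ arrivals in $(0,\tau]$ minus its mean $\mu_j=\lambda_j\tau$. For any bounded function of $\omega$, the martingale of its conditional expectations jumps only at arrivals. It is thus orthogonal to the compensated departure processes, which consequently have mean zero given $\omega$. Conservation of jobs then gives
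\begin{equation}\label{eq:cons}
a_k\cdot\omega=a_k\cdot Y+\zeta_k,\qquad Y=\E[X(\tau)-X(0)\mid\omega],\qquad\zeta_k=\E\Big[\int_0^\tau a_k\cdot(\phi-\lambda)\,dt\ \Big|\ \omega\Big].
\end{equation}
We have $\E|Y_i|\le\nu_i$, because $\E X_i=\lambda_i\delta_i$ and $X_i$ makes $2\lambda_i\tau$ jumps on average. We also have $\zeta_k\le\tau$ and $\E\zeta_k=0$, so that $\E|\zeta_k|\le2\tau$. Let ${\cal G}$ be the event that $|Y_i|\le n^{30}\nu_i$ and $|\zeta_k|\le2n^{30}\tau$ for all $i$ and $k$. Then $\P({\cal G}^c)\le n^{-29}$.

Consider a random variable $F$ with $\E|F|\le\nu$ and $|F|\le n^{30}\nu$ on ${\cal G}$. Let $\hat F_j=\E[F\1_{\cal G}\omega_j]/\mu_j$. If $\|v\|^2\le1/(\tau\ell)$ and $\max_j|v_j|\le1/\ell$, then $\E e^{\pm\ell v\cdot\omega}\le e^{\tau\ell^2\|v\|^2}\le n$. Hence $\E(|v\cdot\omega|-32)^+\le2n^{-31}$, and
$$
\tau\Big|\sum_j\lambda_j\hat F_jv_j\Big|\le\E\big[|F|\1_{\cal G}|v\cdot\omega|\big]\le33\nu .
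$$
The dual of the maximum of two norms is the infimal convolution of their duals. So $\hat F=f'+f''$ with $\|f'\|\lesssim\nu\sqrt{\ell/\tau}$ and $\|f''\|_1\lesssim\nu\ell/\tau$.

For $F=Y_i$, this defines $G_i$ and $S_i$. For $F=\zeta_k$, it gives $\sum_j\lambda_j\psi_\tau(\hat\zeta_{kj})\lesssim\ell$. Moreover, since $\omega_j+\mu_j\ge0$ and $\E\zeta_k=0$,
$$
\hat\zeta_{kj}=\E[\zeta_k\1_{\cal G}(\omega_j+\mu_j)]/\mu_j+\E[\zeta_k\1_{{\cal G}^c}]\le2\tau .
$$
As $\E[(a_k\cdot\omega)\omega_j]=a_{kj}\mu_j$, equation \eqref{eq:cons} shows that $h_{kj}=\hat\zeta_{kj}+\epsilon_{kj}$, where $\epsilon_{kj}=\E[(a_k\cdot\omega)\1_{{\cal G}^c}\omega_j]/\mu_j$.

Let $T^0=\{j:\mu_j<n^{-6}\}$. Then $\tau^2\lambda(T^0)\le32NKJn^{-6}\le J$. By Lemma \ref{lem:large}, $\E(a_k\cdot\omega)^2\le4J\tau\le8N\tau^2$. For $j\notin T^0$, we have $\E\omega_j^4=\mu_j+3\mu_j^2\le4n^6\mu_j^2$, and H\"older's inequality gives
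$$
|\epsilon_{kj}|\le4n^2\,n^{-29/4}\,\tau\mu_j^{-1/2}\le n^{-3}\tau\mu_j^{-1/2}.
$$
Thus $|\epsilon_{kj}|\le\tau$ and $\lambda_j\epsilon_{kj}^2/\tau\le n^{-6}$, which completes the proof.
\end{proof}

\paragraph{One time scale}
Now fix a certificate $(t,B)$ of cost $J^*$ and a number $M\ge1$. Let
$$
H=MJ+\sqrt{JJ^*},\qquad Q=J^*/M+\ell H .
$$
At each scale, all constraints are close to one subspace of low dimension, outside a set of classes with little traffic.

\begin{lemma}\label{lem:scale}
For each scale $\tau$, there are a set $T_\tau$ with $\tau^2\lambda(T_\tau)\lesssim Q$ and a subspace $F_\tau$ with $\tau\dim F_\tau\lesssim Q$, such that each $a_k$ can be written as $f_k^\tau+r_k^\tau$ with $f_k^\tau\in F_\tau$ and
\begin{equation}\label{eq:res}
r^\tau_{kj}\le7\tau\quad\text{for }j\notin T_\tau,\qquad\sum_{j\notin T_\tau}\lambda_j\psi_\tau(r^\tau_{kj})\lesssim\ell .
\end{equation}
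At scale $\tau_{\min}$ we can take $r_k^\tau=0$. At scale $\tau_{\max}$ we can take $f_k^\tau=0$ and $T_\tau=\{j:a_j^*>\tau\}$.
\end{lemma}

\begin{proof}
At scale $\tau_{\min}$, take $F_\tau=\R^N$ and $T_\tau=\emptyset$. The claim at scale $\tau_{\max}$ follows from Lemma \ref{lem:large}, since $\|a^*\|^2\le J^*$. Consider any other scale, and let $\tau_i=M\tau+t_i$ and $w_i=t_i+M\delta_i$. The definition of $\nu_i$ gives
\begin{equation}\label{eq:w}
\tau_i\nu_i\le2\tau\lambda_iw_i,\qquad\sum_iw_i\nu_i\le2H .
\end{equation}
As an operator with values in $(\R^N,\|\cdot\|)$, the matrix $B$ has squared Hilbert--Schmidt norm at most $J^*$. Let $\Pi$ be the projection onto its right singular vectors with squared singular value above $M\tau$. Its rank is at most $J^*/(M\tau)$. The vector $v=a_k-B\Pi\theta_k=B(I-\Pi)\theta_k+d_k$ satisfies
$$
|v_i|\le2t_i,\qquad\sum_i\lambda_iv_i^2/\tau_i\le4 .
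$$
By Lemma \ref{lem:response},
$$
a_k=(B\Pi\theta_k)(G+S)+vG+vS+h_k .
$$
The first term lies in a subspace of dimension at most $J^*/(M\tau)$ that does not depend on $k$.

\emph{The term $vG$.} Consider the map $v\mapsto vG$, from the norm $(\sum_i\lambda_iv_i^2/\tau_i)^{1/2}$ to the norm $\|\cdot\|$. By \eqref{eq:w}, its squared Hilbert--Schmidt norm is $\sum_i\tau_i\|G_i\|^2/\lambda_i\lesssim\ell H$. Split it at the singular value $\sqrt\tau$. The upper part has rank $O(\ell H/\tau)$, and we add its range to the subspace. The lower part $G'$ satisfies $\|vG'\|^2\le4\tau$. If $\gamma_j$ is the norm of the linear form $v\mapsto(vG')_j$, then $|(vG')_j|\le2\gamma_j$ and $\sum_j\lambda_j\gamma_j^2\lesssim\ell H$.

\emph{The term $vS$.} Let $s_j=\sum_iw_i|S_{ij}|$. Then $|(vS)_j|\le2s_j$, and $\sum_j\lambda_js_j\lesssim\ell H/\tau$ by \eqref{eq:w}. The Cauchy--Schwarz inequality gives $(vS)_j^2\le s_j\sum_iv_i^2|S_{ij}|/w_i$. Using \eqref{eq:w} again,
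$$
\sum_{j:\,s_j\le\tau}\lambda_j(vS)_j^2\le\tau\sum_i\frac{v_i^2\|S_i\|_1}{w_i}\lesssim\ell\sum_i\frac{v_i^2\nu_i}{w_i}\lesssim\ell\tau .
$$

It remains to take $T_\tau=T^0\cup\{j:\gamma_j>\tau\}\cup\{j:s_j>\tau\}$, whose rate is bounded by Markov's inequality, and $r_k^\tau=vG'+vS+h_k$.
\end{proof}

\paragraph{All time scales}
To assemble these approximations into a certificate, we need a suitable basis at each scale.

\begin{lemma}\label{lem:lewis}
Let $F$ be an $m$-dimensional space of functions on a set $I$ of classes. There is a matrix $U$, whose columns form a basis of $F$, such that
$$
\sum_{j\in I}\lambda_j\psi_\tau(|U_j|)\le\sqrt2\,m\qquad\text{and}\qquad\forall\theta\in\R^m,\quad|\theta|\le\max\Big(1,\sum_{j\in I}\lambda_j\psi_\tau(U_j\theta)\Big).
$$
\end{lemma}

\begin{proof}
Maximize $\log|\det U|-\sum_j\lambda_j\sqrt{\tau^2+|U_j|^2}$ over the bases of $F$, the determinant being relative to a fixed basis. The maximum is attained, and the optimality condition reads
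$$
\sum_j\frac{\lambda_jU_j^TU_j}{\sqrt{\tau^2+|U_j|^2}}=I_m .
$$
Taking the trace gives the first inequality. Evaluating on a unit vector $\theta$ gives $\sum_j\lambda_j\psi_\tau(U_j\theta)\ge1$. The second inequality follows, since $\psi_\tau(cy)\ge c\psi_\tau(y)$ for $c\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{theo:main}]
For $\tau<\tau_{\max}$, let $I_\tau$ be the complement of $T_\tau\cup T_{2\tau}$. Restricted to $I_\tau$, the vectors $f_k^\tau-f_k^{2\tau}=r_k^{2\tau}-r_k^\tau$ lie in a space of dimension $O(Q/\tau)$. By \eqref{eq:res} and Lemma \ref{lem:lewis}, they can be written as $U^\tau\theta_k^\tau$ with $|\theta_k^\tau|\lesssim\ell$.

Call class $j$ good at scale $\tau$ if $j\in I_\tau$ and $|U_j^\tau|\le\tau$, and bad otherwise. Lemmas \ref{lem:scale} and \ref{lem:lewis} give
\begin{equation}\label{eq:good}
\sum_{j\text{ good}}\lambda_j|U_j^\tau|^2+\sum_{j\text{ bad}}\lambda_j\tau^2\lesssim Q .
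\end{equation}
Let $\sigma_j$ be the smallest scale such that $j$ is good at all scales in $[\sigma_j,\tau_{\max})$. Let $B'$ be the concatenation of the matrices $U^\tau$, where row $j$ of $U^\tau$ is set to zero when $\tau<\sigma_j$. Let $\theta'_k$ be the concatenation of the vectors $\theta_k^\tau$. By telescoping,
$$
a_k=B'\theta'_k+d'_k,\qquad d'_{kj}=r_{kj}^{\sigma_j},\qquad|\theta_k'|\lesssim\ell^{3/2},\qquad\sum_j\lambda_j|B'_j|^2\lesssim\ell Q .
$$
Define $\sigma'_j=0$ if $\sigma_j=\tau_{\min}$, $\sigma_j'=a_j^*$ if $j\in T_{\tau_{\max}}$, and $\sigma'_j=\sigma_j$ otherwise. A class with $\sigma_j>\tau_{\min}$ is bad at scale $\sigma_j/2$. Hence \eqref{eq:good} and Lemma \ref{lem:large} give $\|\sigma'\|^2\lesssim\ell Q$.

Every class $j\notin T_{\tau_{\max}}$ lies outside $T_{\sigma_j}$. By \eqref{eq:res} and the last two assertions of Lemma \ref{lem:scale}, we thus have $d'_{kj}\le7\sigma'_j$ for all $j$. We also have $d'_{kj}\ge-|B'_j||\theta'_k|$, because $a_{kj}\ge0$. For a large enough absolute constant $c$, the number $\bar t_j=c(\sigma_j'+\ell^{3/2}|B_j'|)$ therefore dominates $a_j^*$ and every $|d'_{kj}|$. It is at least $\sigma_j$ unless $d'_{kj}=0$. Consequently,
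$$
\sum_j\lambda_j\frac{(d'_{kj})^2}{\bar t_j}\le\sum_j\lambda_j\psi_{\sigma_j}(d'_{kj})\lesssim\ell^2 ,
$$
where the classes of $T_{\tau_{\max}}$ contribute at most $\|a_k\|^2/\tau_{\max}\le1$.

Multiplying $\bar t$ by $O(\ell^2)$ and $B'$ by $O(\ell^{3/2})$, we obtain a certificate. Since $\|\bar t\|^2\lesssim\ell^4Q$, its cost is at most $c_1\ell^8Q$ for an absolute constant $c_1\ge1$.

Now start from a certificate whose cost $J^*$ is at most twice the infimum, which is positive, and take $M=4c_1\ell^8$. Then
$$
\frac{J^*}2\le c_1\ell^8Q=\frac{J^*}4+4c_1^2\ell^{17}J+c_1\ell^9\sqrt{JJ^*} .
$$
Hence ${\cal J}\le6J^*\lesssim\ell^{18}J$.
\end{proof}

\section{Examples}
\label{sec:ex}

\paragraph{Balanced fairness in a cluster}
Consider the model of \cite{BC17} with $N$ servers and $N$ classes, where $N\ge2$ is a power of $2$. Class $i$ has arrival rate $1$ and can use servers $1,\ldots,i$; this is a nested pool in the sense of \cite{BCM17}. Server $1$ has capacity $1+\varepsilon$ and the others have capacity $1$. A nonempty set $A$ of classes has access to the capacity $\mu(A)=\max A+\varepsilon$. Thus \eqref{eq:poly} holds with $K=N$ and $a_k=\1_{\{1,\ldots,k\}}/\varepsilon$.

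\begin{prop}
For $\varepsilon$ small enough, depending on $N$, the mean delay under balanced fairness in this cluster is at least $N/(2\varepsilon)$. Another balanced allocation gives every class a mean delay $O(\log^3N/\varepsilon)$.
\end{prop}

\begin{proof}
Under balanced fairness, the number of jobs is distributed as the length of a sequence of classes $c$ with weight $\prod_m1/\mu(\{c_1,\ldots,c_m\})$ \cite{BC17}. Group the sequences by the order in which classes first appear, and let $A_k$ be the set of the first $k$ classes to appear. Summing geometric series, a group has weight $\prod_k1/(\mu(A_k)-k)$ and mean length $\sum_k\mu(A_k)/(\mu(A_k)-k)$. The order $1,\ldots,N$ has weight $\varepsilon^{-N}$, while every other order has weight $O(\varepsilon^{1-N})$. As $\varepsilon\to0$, the mean number of jobs is thus at least $(1-o(1))N(N+1)/(2\varepsilon)$. The first claim follows from Little's law.

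For the second claim, we use the binary tree construction of \cite{DNPR10}. Let $h=1+\log_2N$. Each class belongs to $h$ dyadic intervals, and each set $\{1,\ldots,k\}$ is a disjoint union of at most $h$ of them. Take as columns of $B$ the indicators of these intervals multiplied by $\sqrt h/\varepsilon$. With $t_i=h/\varepsilon$ and $d_k=0$, this is a certificate, and Proposition \ref{prop:cert} applies.
\end{proof}

Balanced fairness keeps every server busy whenever it has a compatible job, and it is the only balanced allocation to do so. The better allocation therefore leaves some usable capacity idle.

\paragraph{Other performance metrics}
For $p\in[1,\infty]$, let $|\delta|_p$ be the usual $p$-norm. With equal arrival rates, $p=1$ corresponds to the overall mean delay and $p=\infty$ to the worst class.

\begin{coro}
Assume that $\C$ is given by \eqref{eq:poly} and that the arrival rates are equal. The allocation of Theorem \ref{theo:main} satisfies $|\delta'|_p\lesssim\ell^{11}N^{|1/p-1/2|}|\delta|_p$ for every $p$ and every policy. Conversely, for every $N\ge2$ and every $p$, there is such a system with $K=1$ in which every balanced allocation loses a factor at least $N^{|1/p-1/2|}/5$ to some policy.
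\end{coro}

\begin{proof}
The first claim follows by comparing $|\cdot|_p$ with $|\cdot|_2$. For the second, take $\lambda_i=1$ and the single constraint $a=(1,N^{-1/2},\ldots,N^{-1/2})/\varepsilon$. This describes one server with unequal mean job sizes.

Under a balanced allocation with finite delays, $\E[\phi_jX_i]=\E X_i+\1_{i=j}$. Multiplying the constraint by $X_i$ and averaging gives $\delta'_i\ge a_i$. Hence $\varepsilon|\delta'|_p\ge\max(1,(N-1)^{1/p}N^{-1/2})$.

Under a work-conserving policy, the Pollaczek--Khinchine formula gives $a\cdot\delta=|a|^2\le2/\varepsilon^2$. If class $1$ has the lowest preemptive priority, the other delays remain bounded as $\varepsilon\to0$, so $\varepsilon|\delta|_p\le2+o(1)$. If it has the highest priority and the other classes are treated symmetrically, then $\varepsilon|\delta|_p\le2\sqrt N(N-1)^{1/p-1}+o(1)$. We use the first policy for $p\le2$ and the second for $p\ge2$.
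\end{proof}

\section{Conclusion}
\label{sec:ccl}

Under linear capacity constraints, insensitivity costs at most a factor polylogarithmic in the numbers of classes and constraints, for the quadratic mean of the per-class delays and against policies that do not know the job sizes. This holds for every topology and every stabilizable load, and the program \eqref{eq:sdp} estimates the optimal performance within the same factor. The large losses of balanced fairness in our example are therefore not caused by insensitivity.

Several questions remain. The exponents of the logarithms have not been optimized, and we do not know whether the price is bounded by a constant. Nor do we know whether the term $1/\lambda$ can be removed from Theorem \ref{theo:convex}. Finally, our allocations require the mean traffic and the global state, and their rates are ratios of high-dimensional integrals. It would be useful to realize them by a scheduler as simple as that of \cite{BC17}.

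\appendix
\section*{Appendix}

We prove Theorem \ref{theo:convex}. Fix a policy for which $R=\|\delta+1/\lambda\|$ is within a factor $2$ of its infimum. Let $\Lambda={\rm diag}(\lambda_i)$, $L=\log2N$ and
$$
D=\Lambda^{1/2}\{a\in\R_+^N:\ a\cdot(r-\lambda)\le1\text{ for all }r\in\C\}.
$$
This is a compact convex set with nonempty interior, which contains $0$. By separation, $\lambda+\Lambda^{1/2}z\in\hat\C$ if and only if $a\cdot z\le1$ for all $a\in D$. For a compact set $W$, let $w(W)=\E\max_{a\in W}a\cdot g$. We use three classical results.
\begin{itemize}
\item Sudakov's inequality \cite{LT91}: if the points of a finite set $W$ are at mutual distance at least $r$, then $r\sqrt{\log|W|}\lesssim w(W)$.
\item Hypercontractivity \cite{N73}: let $T_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,g)$. If $q\ge2$ and $\rho^2=1/(q-1)$, then $(\E|T_\rho f(g)|^q)^{1/q}\le(\E f(g)^2)^{1/2}$.
\item Pisier's $K$-convexity inequality \cite[Chapter 2]{P89}: if $f(g)$ takes values in the unit ball of a norm $\|\cdot\|_{\cal B}$ on $\R^N$ and $M=\E[f(g)g^T]$, then $\E\|Mg\|_{\cal B}\lesssim L$.
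\end{itemize}

\paragraph{From the policy to covering numbers}

\begin{lemma}\label{lem:box}
If a compact set $W\subset D$ lies in a box with half-sides $\eta_1,\ldots,\eta_N$, then $w(W)^2\le8eR|\eta|$.
\end{lemma}

\begin{proof}
We may assume that $w(W)>0$. For $s>0$, let $F(y)=\E\max_{a\in W}a\cdot(y+sg)$. This function is smooth and convex, with gradient in $D$. Let $\xi$ have independent exponential components with mean $1$, and let $V(x)=\E F(\Lambda^{-1/2}(x-\xi))$. The right-hand side of \eqref{eq:drift} is at most $1$. By the memoryless property, $\partial_{ii}V(x+ue_i)\ge e^{-u}\partial_{ii}V(x)$ for $u\ge0$. So
$$
V(x+e_i)-V(x)-\partial_iV(x)\ge\partial_{ii}V(x)\int_0^1(1-u)e^{-u}du=e^{-1}\partial_{ii}V(x).
$$
With $Y=\Lambda^{-1/2}(X-\xi)$, we obtain $\E\sum_i\partial_{ii}F(Y)\le e$.

Gaussian integration by parts gives $\sum_i\partial_{ii}F(y)=\E[g\cdot a]/s$, where $a$ maximizes $a\cdot(y+sg)$ over $W$. This maximizer satisfies $g\cdot a\ge\max_{a'\in W}g\cdot a'-2\sum_i|y_i|\eta_i/s$. Since $\E\sum_i|Y_i|\eta_i\le R|\eta|$, we get $e\ge w(W)/s-2R|\eta|/s^2$. It remains to choose $s=4R|\eta|/w(W)$.
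\end{proof}

\begin{lemma}\label{lem:cover}
For every $r>0$, the set $D$ can be covered by $\exp(O(LR/r))$ Euclidean balls of radius $r$.
\end{lemma}

\begin{proof}
Let $W\subset D$ be an $r/2$-separated set of at least two points, contained in a ball of radius $r$. Let $a(g)$ maximize $a\cdot g$ over $W$. Denote its mean by $\bar a$ and the variances of its components by $\sigma_i^2$, so that $|\sigma|\le r$. Take $q=cL$ for a large absolute constant $c$, and $\rho^2=1/(q-1)$. The function $b=T_\rho a$ takes values in the convex hull of $W$, and $\E[g\cdot(b-\bar a)]=\rho\,w(W)$.

Let $W'$ be the intersection of $D$ with the box of center $\bar a$ and half-sides $e\sigma_i$. By hypercontractivity and Markov's inequality, $\P(b\notin W')\le Ne^{-q}$. As $\bar a\in W'$ and $|b-\bar a|\le2r$,
$$
w(W')\ge\E[g\cdot(b-\bar a)\1_{b\in W'}]\ge\rho\,w(W)-2rNe^{-q/2}\ge\rho\,w(W)/2 .
$$
The last step holds for $c$ large, because $r\lesssim w(W)$ by Sudakov's inequality. Lemma \ref{lem:box} now gives $w(W)^2\lesssim LRr$, and Sudakov's inequality gives $\log|W|\lesssim LR/r$.

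The intersection of $D$ with any ball of radius $r$ is thus covered by $\exp(O(LR/r))$ balls of radius $r/2$. Since $D$ is bounded, the result follows by applying this at the radii $2r,4r,\ldots$
\end{proof}

\paragraph{From covering numbers to a Gaussian distribution}
The symmetric convex body ${\cal B}=D-D$ contains $D$ and also satisfies the conclusion of Lemma \ref{lem:cover}. Let $h$ be its support function and $\|\cdot\|_{\cal B}$ its norm. Minimize $\Theta={\rm tr}(AA^T)^{-1}$ over the invertible matrices $A$ such that $\E h(Ag)=1$. The minimum is attained. By rotation invariance, we can take $A$ symmetric and positive definite.

The function $h$ is Lipschitz and almost everywhere differentiable, with gradient in ${\cal B}$. The gradient of $\E h(Ag)$ with respect to $A$ is therefore $M=\E[\nabla h(Ag)g^T]$. The matrix $A$ minimizes the scale-invariant function ${\rm tr}(AA^T)^{-1}(\E h(Ag))^2$, whose stationarity condition is $M=A^{-3}/\Theta$. The eigenvalues $s_1\ge\ldots\ge s_N$ of $M$ thus satisfy
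\begin{equation}\label{eq:kkt}
\sum_ms_m^{2/3}=\Theta^{1/3}.
\end{equation}

By Pisier's inequality, $\E\|Mg\|_{\cal B}\le cL$ for an absolute constant $c$. Let $\Pi_m$ be the projection onto the first $m$ eigenvectors. The vector $Mg$ is distributed as $s_m\Pi_mg$ plus an independent centered Gaussian vector, so $\E\|s_m\Pi_mg\|_{\cal B}\le cL$. With $\alpha=s_m/(2cL)$, it follows that $\alpha\Pi_mg\in{\cal B}$ with probability at least $1/2$.

A ball of radius $e^{-5/2}\sqrt m$ in $\R^m$ has Gaussian measure at most $e^{-2m}$, as is seen by bounding the density by its maximum. Covering ${\cal B}$ at radius $e^{-5/2}\alpha\sqrt m$ therefore requires at least $e^{2m}/2\ge e^m$ balls. Hence $m\lesssim LR/(\alpha\sqrt m)$, that is, $s_m\lesssim L^2Rm^{-3/2}$. By \eqref{eq:kkt}, we obtain $\sqrt\Theta\lesssim L^{7/2}R$.

Finally, let $Z=\Lambda^{1/2}Ag/8$. By Markov's inequality, $h(Ag)\le8$ with probability at least $7/8$, and then $\lambda+Z\in\hat\C$. The covariance $\Gamma$ of $Z$ satisfies $\sum_i\lambda_i(\Gamma^{-1})_{ii}=64\Theta$. Proposition \ref{prop:gauss} gives a balanced allocation with $\|\delta'\|\lesssim\sqrt{L\Theta}\lesssim L^4R$, which proves Theorem \ref{theo:convex}. \hfill$\Box$

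\end{document}
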